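# Lower Bounds for the Deep Ritz Method with Boundary Penalty: Shallow ReLU Networks on High Dimensional Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that imposing Dirichlet boundary values by a penalty can lower the convergence rate of the Deep Ritz Method, however the penalization strength $\lambda$ is chosen. We consider the Poisson equation on the unit ball of $\mathbb R^d$, shallow ReLU networks with $n$ neurons and unrestricted weights, exact integration and sufficiently accurate minimization. For right-hand sides in $H^r$ with integer $1\le r\le d-2$, these networks approximate the solution in $H^1$ at the rate $n^{-(r+1)/d}$. We prove that the penalty method attains the exponent $4(r+1)/(4d+r-1)$ and that, for $d>150$, no choice of $\lambda$ improves this worst case exponent by more than the factor $d/(d-150)$. For the equation $-\Delta u=|x|$, whose solution is a Barron function, the best exponent tends to $4/9$ as $d\to\infty$. Hence the method misses Barron's rate $n^{-1/2}$ in sufficiently high dimension. Extrapolation in $\lambda$ recovers the exponent $(r+1)/d$.

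## 1. Introduction

A main reason for solving PDEs with neural networks is that their approximation rates need not deteriorate with the dimension. The standard example is the rate $n^{-1/2}$ of Barron (1993) for networks with one hidden layer of $n$ neurons. The Deep Ritz Method of E and Yu (2018) tries to exploit this by minimizing the energy of an elliptic problem over a class of networks.

For coercive problems with natural boundary conditions, energy minimizers are quasi-optimal, so every $H^1$ approximation rate is also a convergence rate. Dirichlet conditions are usually imposed by a penalty. A weak penalty biases the solution, while a strong one forces the network to spend neurons on its boundary values. We ask how much of the approximation rate survives the best compromise.

### 1.1 Main Contribution and Related Work

Let $\Omega\subset\mathbb R^d$ be the unit ball, $S=\partial\Omega$, and let $u^*\in H^1_0(\Omega)$ solve $-\Delta u^*=f$. The method minimizes
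$$E_\lambda(v)=\frac12\int_\Omega|\nabla v|^2+\frac\lambda2\int_Sv^2-\int_\Omega fv$$
over the shallow ReLU networks
$$\Sigma_n=\Big\{c+\sum_{j=1}^na_j(\omega_j\cdot x-b_j)_+\ :\ a_j,b_j,c\in\mathbb R,\ \omega_j\in S\Big\}.$$

Müller and Zeinhofer (2022) bound the error for arbitrary ansatz classes. If $u^*$ is approximated with exponent $\rho_1$ in $H^1(\Omega)$ and $\rho_2$ in $L^2(\partial\Omega)$, they obtain the exponent $\min(\rho_1,\rho_2/2)$. It improves to $\min(\rho_1,2\rho_2/3)$ if the penalized solutions are approximated uniformly in $\lambda$. For deep ReLU networks and $f\in H^r$ they deduce every exponent below $(2r+3)/(4d)$. They point out that the defect is sharp for their upper bound. This leaves open whether the actual error of a network has a defect, and how large it is.

We answer both questions for shallow ReLU networks on high dimensional balls.

* For $f\in H^r(\Omega)$ with integer $1\le r\le d-2$, the method attains the exponent $4(r+1)/(4d+r-1)$ (Theorem 10).
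* For $d>150$, this is optimal up to the factor $d/(d-150)$. The lower bound holds for explicit radial solutions, every $\lambda>0$, all large $n$ and every sufficiently accurate minimizer, with no bound on the weights (Theorem 4).
* For $f=|x|$, the best exponent tends to $4/9$ as $d\to\infty$, although the approximation exponent exceeds $1/2$ (Corollary 11). With $\rho_1=\rho_2=1/2$, the general estimates above give $1/4$ and $1/3$.

The number $4/9$ has a simple heuristic explanation. Accuracy $\varepsilon$ requires $\lambda\gtrsim\varepsilon^{-1}$, and the energy then asks for boundary values that are accurate to $\varepsilon^{3/2}$. Linear splines are second order accurate, so the extra factor $\varepsilon^{1/2}$ costs $\varepsilon^{-1/4}$ times as many neurons. Barron's count $\varepsilon^{-2}$ becomes $\varepsilon^{-9/4}$. The main work is to show that cancellations between neurons on the sphere cannot avoid this cost.

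Further upper bounds for the penalized method are given by Duan et al. (2021). For Barron boundary data on planar rectangles, Wojtowytsch (2026) obtains the rate $n^{-1/4}$ up to logarithms and identifies the penalty as the main obstruction. For finite elements, the analysis goes back to Babuška (1973); see also Barrett and Elliott (1986). We know of no earlier lower bound showing that energy minimizers over a standard network class on a smooth domain miss the approximation rate for every $\lambda$.

Several of our tools are known. Ridge polynomial expansions combined with cubature and splines are due to Petrushev (1998); see Mao, Siegel and Xu (2024) for later approximation rates. The orthogonal polynomials of Lemma 1 were studied by Xu (2008). Local moment matching, used in the appendix, is familiar from the approximation of zonoids; see Siegel (2023). Lemma 8 follows the concentration argument of Donoho and Stark (1989), and extrapolation in $\lambda$ is due to King (1974). The main new estimate is Proposition 5.

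## 2. Preliminaries

### 2.1 Notation and the penalized energy

Throughout, $d\ge3$, $s\in[2,d)$ is real and
$$\rho=\rho(s)=\frac{4s}{4d+s-2}.$$
The case $f\in H^r$ corresponds to $s=r+1$. Constants, including those in $\lesssim$ and $\sim$, may depend on $d$ and $s$, and in Section 4 also on $u^*$.

We divide all integrals over $\Omega$ and $S$ by the area of $S$. Thus the surface measure $\sigma$ is a probability measure and $\Omega$ has volume $1/d$. We write $\|\cdot\|$ and $\|\cdot\|_S$ for the norms of $L^2(\Omega)$ and $L^2(\sigma)$, and $\|v\|_\lambda^2=\|\nabla v\|^2+\lambda\|v\|_S^2$. For $\lambda\ge1$ we have $\|v\|_{H^1}\lesssim\|v\|_\lambda$.

Let $u_\lambda$ minimize $E_\lambda$ over $H^1(\Omega)$. We call $v\in\Sigma_n$ a *$\delta$-minimizer* if $E_\lambda(v)\le\inf_{\Sigma_n}E_\lambda+\delta$. Since $E_\lambda(v)-E_\lambda(u_\lambda)=\frac12\|v-u_\lambda\|_\lambda^2$, such a $v$ satisfies
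$$\|v-u_\lambda\|_\lambda^2\le2\delta+\inf_{g\in\Sigma_n}\|g-u_\lambda\|_\lambda^2. \tag{1}$$
This is the Céa lemma of Müller and Zeinhofer (2022).

### 2.2 Ridge polynomials on the ball

Let $w(t)=c_d(1-t^2)^{(d-3)/2}$ be the density of $\omega\cdot x$ under $\sigma$. Let $P_m$ be the Gegenbauer polynomials for $w$, normalized by $P_m(1)=1$. Let $N_m\sim(1+m)^{d-2}$ be the dimension of the spherical harmonics of degree $m$. The projection of a function or finite signed measure $\nu$ onto these harmonics is
$$\Pi_m\nu(x)=N_m\int P_m(\omega\cdot x)\,d\nu(\omega),\qquad x\in S.$$
We use the inequalities of Markov, Bernstein and Nikolskii and the following classical facts. See Dai and Xu (2013), Szegő (1975, §4.7 and §7.33) and, for (P2), Andrews, Askey and Roy (1999, §6.8).

**(P1)** $\int P_m(\omega\cdot x)P_k(\omega'\cdot x)\,d\sigma(x)=\delta_{mk}P_m(\omega\cdot\omega')/N_m$. Consequently
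$$W_m(\nu):=\iint P_m(\omega\cdot\omega')\,d\nu(\omega)\,d\nu(\omega')=\|\Pi_m\nu\|_S^2/N_m\ge0.$$

**(P2)** $P_kP_m$ is a convex combination of the $P_\ell$ with $|m-k|\le\ell\le m+k$ and $\ell\equiv m+k$. All congruences are modulo $2$.

**(P3)** For $0<\theta\le\pi/2$ we have $|P_m(\cos\theta)|\lesssim\min\{1,(m\theta)^{1-d/2}\}$. Moreover, $P_m(\cos\theta)=\mathbb E(\cos\theta+iX\sin\theta)^m$ for a random variable $X\in[-1,1]$ whose law depends only on $d$.

**(P4)** For $m\ge2$ we have $\max_{[-1,1]}|P_m''|=P_m''(1)\sim m^4$. For all $m$,
$$tP_m'(t)=mP_m(t)+\frac{2m+d-2}{N_m}\sum_{\ell<m,\ \ell\equiv m}N_\ell P_\ell(t).$$

**Lemma 1 (Ridge decomposition).** *Every $u\in H^1(\Omega)$ has an expansion $u=\sum_{m\ge0}u_m$ with*
$$u_m(x)=N_m\int P_m(\omega\cdot x)\,d\nu_m(\omega),\qquad x\in\Omega,$$
*for suitable measures $\nu_m$. The terms are orthogonal for both $\|\nabla\cdot\|$ and $\|\cdot\|_S$. The partial sum $u_{\le q}$ is the $\|\cdot\|_\lambda$-orthogonal projection onto the polynomials of degree at most $q$, for every $\lambda>0$.*

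*One may replace $\nu_m$ by $\phi_m\sigma$, where $\phi_m=\sum_{\ell\le m,\,\ell\equiv m}\Pi_\ell\nu_m$. We have $u_m|_S=\Pi_m\nu_m=\Pi_m(u|_S)$ and*
$$\|\nabla u_m\|^2=m\|\Pi_m\nu_m\|_S^2+(2m+d-2)\sum_{\ell<m,\ \ell\equiv m}\|\Pi_\ell\nu_m\|_S^2\ \ge\ m\|\phi_m\|_S^2. \tag{2}$$

*Proof.* The uniform distribution on the unit sphere of $\mathbb R^{d+2}$ projects to the uniform distribution on $\Omega$. For that sphere, the normalized Gegenbauer polynomial of degree $m-1$ is $P_m'/P_m'(1)$, and the corresponding harmonics have dimension $N_mP_m'(1)/d$. Hence (P1) in dimension $d+2$ gives
$$\int_\Omega\nabla P_m(\omega\cdot x)\cdot\nabla P_k(\omega'\cdot x)=\delta_{mk}\frac{tP_m'(t)}{N_m},\qquad t=\omega\cdot\omega'.$$
With (P1) and (P4), this yields both orthogonality relations and (2). The functions $P_m(\omega\cdot x)$ with $m\le q$ span the polynomials of degree at most $q$, and polynomials are dense in $H^1(\Omega)$. Finally, $\omega\mapsto P_m(\omega\cdot x)$ contains only harmonics of degrees $\ell\le m$ with $\ell\equiv m$. ∎

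We call $\phi_m$ the *density* of $u_m$; it depends linearly on $u$. We write $u_{>q}=u-u_{\le q}$. If $\phi_m$ is a spherical harmonic of degree $m$, then only the leading monomial of $P_m$ contributes, and $u_m$ is the harmonic extension of $\phi_m$.

**Lemma 2 (Radial solutions).** *Suppose that $\beta=s+1-d/2\notin\{0,2,4,\dots\}$, and let $u^*=1-|x|^\beta$. Then $u^*_m=0$ unless $m\ge2$ is even. In that case the density is a constant $c_m$ with $|c_m|\sim m^{-s-1}$. In particular, $\|\nabla u^*_{>q}\|\lesssim q^{-s}$.*

*Proof.* The densities are constant by rotation invariance, so they vanish for odd $m$. Also $u^*_0=0$, since $u^*$ has zero trace. For even $m\ge2$ and $e\in S$, polarizing (2) and using polar coordinates gives
$$(2m+d-2)c_m=N_m\int_\Omega\nabla u^*\cdot\nabla P_m(e\cdot x)=-\beta\sum_{k=1}^{m/2}\frac{A_k}{\beta+d-2+2k},$$
where $\sum_kA_ky^{2k}=N_m\int ytP_m'(yt)w(t)\,dt$. By (P4), $\sum_kA_k=2m+d-2$. As a rational function of $\beta$, the last sum in the display vanishes at $\beta=2,4,\dots,m-2$, because $|x|^\beta$ is then a polynomial of degree less than $m$. This determines its numerator, and
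$$c_m=-\prod_{k=0}^{m/2-1}\frac{\beta-2k}{\beta+d+2k}.$$
No factor vanishes, so $|c_m|\sim m^{-\beta-d/2}=m^{-s-1}$. The last claim follows from (2). ∎

The following approximation result is proved in Appendix A.

**Proposition 3 (Approximation with accurate boundary values).** *There is a constant $C$ with the following property. Let $u\in H^1(\Omega)$ satisfy $\|\nabla u_{>q}\|\le q^{-s}$ for all $q\ge1$. For $p\ge2$ and $n\ge Cp^d$ there is $g\in\Sigma_n$ with*
$$\|\nabla(g-u_{\le p})\|\lesssim p^{-s},\qquad\|g-u_{\le p}\|_S\lesssim p^{2d-s-1}n^{-2}.$$

## 3. A lower bound for the boundary penalty method

In this section $u^*=1-|x|^\beta$ is as in Lemma 2. Its right-hand side $f=\beta(\beta+d-2)|x|^{\beta-2}$ belongs to $H^r(\Omega)$ for every integer $0\le r<s-1$.

**Theorem 4.** *Let $d>150$, $2\le s<d$ and $\beta=s+1-d/2\notin\{0,2,4,\dots\}$. There is $n_0$ such that, for all $n\ge n_0$ and all $\lambda>0$, every $n^{-2\rho}$-minimizer $v\in\Sigma_n$ of $E_\lambda$ satisfies*
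$$\|v-u^*\|_{H^1}\gtrsim n^{-\rho\,d/(d-150)}.$$

The proof rests on a converse to Proposition 3: a network close to $u^*$ cannot be too close to a constant on the sphere.

**Proposition 5.** *Under the assumptions of Theorem 4 there is $c_0\in(0,1)$ such that the following holds for all sufficiently large integers $p$. If $n\le p^{5d/4}$ and $v\in\Sigma_n$ satisfies $\|\nabla(v-u^*)\|\le c_0p^{-s}$, then*
$$\eta:=\inf_{c\in\mathbb R}\|v-c\|_S\gtrsim p^{2d-s-149}n^{-2}.$$

*Proof of Theorem 4.* Put $p_0=n^{\rho/s}$ and $p=\lceil p_0^{d/(d-150)}\rceil$. Then
$$n^2=p_0^{2d-1+s/2},\qquad p_0^d\le n\le p^{5d/4},\qquad\delta:=n^{-2\rho}=p_0^{-2s}.$$
Suppose that $\|v-u^*\|_{H^1}\le c_0p^{-s}$. We derive a contradiction for large $n$.

First, the penalty must be strong. Let $\bar v=\int v\,d\sigma$, and note that $\int_\Omega f=\beta\ne0$. Adding the best constant to $v$ lowers $E_\lambda$ by $(\lambda\bar v-\beta)^2/(2\lambda)$, so this quantity is at most $\delta$. Therefore $|\beta|/\lambda\le|\bar v|+\sqrt{2\delta/\lambda}$. Young's inequality and the trace theorem give
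$$\lambda^{-1}\lesssim|\bar v|+\delta\lesssim p_0^{-s}.$$

Next, apply Proposition 3 to a constant multiple of $u^*$, with a small constant multiple of $p_0$ as the degree. The partial sums of $u^*$ have zero trace. Hence there is $g\in\Sigma_n$ with $\|\nabla(g-u^*)\|\lesssim p_0^{-s}$ and $\|g\|_S\lesssim p_0^{-3s/2}$.

The Robin boundary condition gives $u_\lambda=u^*+\beta/\lambda$. Using $g+\beta/\lambda$ in (1), we find
$$\eta^2\le\lambda^{-1}\big(2\delta+\|\nabla(g-u^*)\|^2\big)+\|g\|_S^2\lesssim p_0^{-3s}.$$
Proposition 5 now implies
$$p^{2d-s-149}\lesssim n^2p_0^{-3s/2}=p_0^{2d-s-1}.$$
This fails for large $n$, because $s<d$ gives
$$\frac{2d-s-149}{2d-s-1}>\frac{d-149}{d-1}>\frac{d-150}{d}.\qquad∎$$

**Remark 6 (Limitations).** The constant $150$ has not been optimized. The exponent in Theorem 4 is below the approximation exponent $s/d$ only when $s-2>600d/(d-150)$. For $\beta=3$ this means $d>1350$. We prove no loss in low dimensions, for deeper networks or for other activations.

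It remains to prove Proposition 5. We split the network according to the directions of its neurons. Most pieces have few neurons, and their traces must then contain high frequencies. We show that these high frequencies cannot cancel when the pieces are added.

### 3.1 Reweighting the neurons

On $\Omega$, write $v\in\Sigma_n$ as an affine function plus $\sum_ja_j(\omega_j\cdot x-b_j)_+$ with all $|b_j|<1$. For $m\ge2$, the component $v_m$ is represented by
$$\nu_m=\sum_ja_j\gamma_m(b_j)\delta_{\omega_j},\qquad\gamma_m(b)=\int(t-b)_+P_m(t)w(t)\,dt.$$
Indeed, the corresponding statement is clear for polynomial profiles and extends to profiles in $H^1(-1,1)$ by density.

Put $g_{\omega,b}(x)=\frac12(|\omega\cdot x|-|b|)_+$. Up to a constant, this is the even part of $(\omega\cdot x-b)_+$. For an even function $F$ on $S$, define
$$v_F=\sum_ja_jF(\omega_j)g_{\omega_j,b_j}.$$
Then $\Pi_mv_F=0$ for odd $m$, and
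$$\Pi_mv_F=\Pi_m(F\nu_m)\qquad\text{for even }m\ge2. \tag{3}$$

The weights $a_j$ can be arbitrarily large. The next lemma replaces a bound on them. We write $\|F\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant.

**Lemma 7.** *For even Lipschitz $F$ and even $m\ge2$,*
$$\|v_F\|_S+N_m^{1/2}\Big|\int F\,d\nu_m\Big|\lesssim n^3\|F\|_{\rm Lip}\|\nabla v\|.$$

*Proof.* Assume $\|F\|_{\rm Lip}=1$. Both terms have the form $|\sum_ia_i\Phi(\omega_i,b_i)|$. For the first, take $\Phi=F(\omega)\langle g_{\omega,b},\psi\rangle_S$ with a suitable unit vector $\psi\in L^2(\sigma)$. For the second, take $\Phi=F(\omega)\langle g_{e,b},\psi\rangle_S$ with fixed $e\in S$ and the unit vector $\psi=N_m^{1/2}P_m(e\cdot x)$.

In both cases $\Phi(-\omega,-b)=\Phi(\omega,b)$, so $\Phi$ is a function of the hyperplane $\{\omega\cdot x=b\}$. Put $\tau=1-|b|$. On $S$, the function $g_{\omega,b}$ is supported on a set of measure $\lesssim\tau^{(d-1)/2}$. There $|g_{\omega,b}|\le\tau$, $|\partial_bg_{\omega,b}|\le1$, and the tangential gradient in $\omega$ is $\lesssim\sqrt\tau$. By Cauchy–Schwarz, almost everywhere,
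$$|\Phi|+\sqrt\tau\,|\nabla_\omega\Phi|+\tau|\partial_b\Phi|\lesssim\tau^{(d+1)/4}. \tag{4}$$

*Localization.* Fix $j$ and write its hyperplane as $\{e\cdot x=1-\tau_j\}$, with $e=\pm\omega_j$. Introduce coordinates
$$x(y,t)=\sqrt{\tau_j}\,y+(1-\tau_j+\tau_jt)e,\qquad y\perp e.$$
The cylinder $|y|,|t|\le1/2$ lies in $\Omega$, and the Jacobian is $\tau_j^{(d+1)/2}$. A hyperplane with $\omega\cdot e\ne0$ is a graph $t=\xi_0+\xi'\cdot y$, where $\xi=(\xi_0,\xi')\in\mathbb R\times e^\perp$ and
$$(\omega,b)=\pm\frac{(e-\sqrt{\tau_j}\,\xi',\ 1-\tau_j+\tau_j\xi_0)}{\sqrt{1+\tau_j|\xi'|^2}}.$$
For $|\xi|\le1/4$, this formula gives $\tau\sim\tau_j$ and $|d\xi|\sim\tau^{-1/2}|d\omega|+\tau^{-1}|db|$.

Define $\chi_j=(1-4|\xi|)_+$, extended by zero to the remaining hyperplanes. Then $\sqrt\tau|\nabla_\omega\chi_j|+\tau|\partial_b\chi_j|\lesssim1$, and the same holds for a maximum of such functions. With the empty maximum equal to zero, put
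$$\Phi_j=\Phi\cdot\Big(\max_{i\le j}\chi_i-\max_{i<j}\chi_i\Big).$$
Each $\Phi_j$ satisfies (4) and vanishes where $\chi_j$ does. Moreover, $\sum_j\Phi_j=\Phi$ at every neuron of $v$. It therefore suffices to show that $|\sum_ia_i\Phi_j(\omega_i,b_i)|\lesssim n^2\|\nabla v\|$.

*Restriction to a line.* In the coordinates belonging to $j$, the function $\varphi(\xi)=\Phi_j/|\omega\cdot e|$ is supported in $|\xi|\le1/4$ and satisfies $\|\varphi\|_{\rm Lip}\lesssim\tau_j^{(d+1)/4}$. Neurons with $\omega_i\cdot e=0$ contribute neither to the sum nor to $\partial_ev$. The others have parameters $\xi_i$ and meet the line $x(y,\cdot)$ at $t_i=\xi_i\cdot(1,y)$.

Choose $y$ uniformly in $\{|y|\le1/2\}$. For any $\xi\neq0$, the probability that $|\xi\cdot(1,y)|\le\varepsilon|\xi|$ is $\lesssim\varepsilon$. A union bound over pairs and Markov's inequality give a point $y$ with
$$|t_i-t_k|\gtrsim n^{-2}|\xi_i-\xi_k|\ \text{ for all }i,k,\qquad\int_{-1/2}^{1/2}|\partial_ev(x(y,t))|^2dt\lesssim\tau_j^{-(d+1)/2}\|\nabla v\|^2.$$
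If $\varphi(\xi_i)\ne0$, then $|t_i|<0.3$. Hence there is a function $h$ on $\mathbb R$, supported in $[-1/2,1/2]$, with $h(t_i)=\varphi(\xi_i)$ and Lipschitz constant $\lesssim n^2\tau_j^{(d+1)/4}$.

On the line, $\partial_ev$ is a constant plus $\sum_ia_i|\omega_i\cdot e|\mathbf 1_{t>t_i}$. Thus
$$\Big|\sum_ia_i\Phi_j(\omega_i,b_i)\Big|=\Big|\int h'(t)\,\partial_ev(x(y,t))\,dt\Big|\lesssim n^2\|\nabla v\|.\qquad∎$$

### 3.2 An uncertainty principle for traces of networks

For given $p,q,Q$, we measure the low and high frequencies of a trace by
$$\mathcal L(g)=p^4\sum_{p\le m\le2p}\|\Pi_mg\|_S^2,\qquad\mathcal H(g)=\sum_{m>q}\min(m,Q)^4\|\Pi_mg\|_S^2.$$

**Lemma 8.** *There is a constant $C$ such that, if $g$ has at most $K\ge1$ neurons, $p\ge2$, $q\ge2p$ and $Q\ge CKq$, then*
$$\mathcal L(g)\lesssim\frac{Kp}{Q}\,\mathcal H(g).$$

*Proof.* Consider the four points
$$x_{1,3}=\sqrt{1-Q^{-2}}\,e_1\pm Q^{-1}e_2,\qquad x_{2,4}=\sqrt{1-Q^{-2}}\,e_1\pm Q^{-1}e_3$$
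of $S$, and define $Tg(R)=\sum_{i=1}^4(-1)^ig(Rx_i)$ for $R\in SO(d)$. Since $x_1+x_3=x_2+x_4$, the operator $T$ annihilates affine functions. Let $\|\cdot\|_2$ denote the $L^2$ norm for the Haar probability measure.

For spherical harmonics $Y,Y'$, with $Y'$ of degree $m$, averaging over the rotations with given $Rx$ yields $\int Y(Rx)Y'(Rx')\,dR=\langle Y,Y'\rangle_SP_m(x\cdot x')$. Hence the functions $T\Pi_mg$ are orthogonal, and
$$\|T\Pi_mg\|_2^2=4\mu_m\|\Pi_mg\|_S^2,\qquad\mu_m=1-2P_m(1-Q^{-2})+P_m(1-2Q^{-2}).$$
We have $\mu_m\le4$ and $\mu_m=Q^{-4}P_m''(t)$ for some $t\in[1-2Q^{-2},1]$. By (P4) and Markov's inequality $|P_m'''|\le m^2P_m''(1)$,
$$Q^4\mu_m\lesssim\min(m,Q)^4\ \text{ for all }m,\qquad Q^4\mu_m\gtrsim m^4\ \text{ for }2\le m\le Q/2. \tag{5}$$

A neuron with direction $\omega$ contributes to $Tg(R)$ only if its hyperplane meets the cap of radius $2/Q$ about $Re_1$. This confines the angle $\theta=\angle(Re_1,\omega)$ to an interval of length $4/Q$.

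For $k\ge1$, let $\psi=\sum_{m\le k}T\Pi_mg$, a polynomial of degree at most $k$ in the entries of $R$. The image of $|\psi|^2dR$ under $R\mapsto\theta$ has density
$$c\sin^{d-2}\theta\ \mathbb E|\psi(R_1R_\theta R_2)|^2.$$
Here $R_1,R_2$ are independent and uniform in the stabilizers of $\omega$ and $e_1$. The matrix $R_\theta$ is a fixed rotation taking $e_1$ to $\omega$, followed by rotation through $\theta$ in a fixed plane containing $\omega$.

This density is a trigonometric polynomial of degree at most $2k+d$ whose modulus is even in $\theta$. By Nikolskii's inequality it is $\lesssim k\|\psi\|_2^2$. Summing over the neurons gives
$$\|\psi\|_2^2=\int\psi\,Tg\,dR\le\|\psi\mathbf 1_{\{Tg\ne0\}}\|_2\|Tg\|_2\lesssim(Kk/Q)^{1/2}\|\psi\|_2\|Tg\|_2.$$
Therefore
$$\sum_{m\le k}\mu_m\|\Pi_mg\|_S^2\lesssim\frac{Kk}{Q}\sum_m\mu_m\|\Pi_mg\|_S^2.$$
For $k=q$ and $C$ large, this shows that the terms with $m>q$ carry at least half of the full sum. Now take $k=2p$ and use (5). ∎

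### 3.3 Comparing neighbouring degrees

The trace of $v$ controls only $W_m(\nu_m)$, while reweighting mixes in neighbouring degrees. These can be controlled because $\ell\mapsto W_\ell(\nu)$ is nonnegative and, in high dimension, locally very close to a polynomial.

Let $[\nu]_m$ be the supremum of $|\int F\,d\nu|$ over even polynomials $F$ of degree at most $2m$ with $|F|\le1$ on $S$.

**Lemma 9.** *Let $m$ and $k$ be even, $8d^2\le h\le m/2$ and $|k|\le h$. Then every finite signed measure $\nu$ on $S$ satisfies*
$$W_{m+k}(\nu)\lesssim W_m(\nu)+\frac{k^2}{h^3}\sum_{\substack{m-h\le\ell\le m\\ \ell\text{ even}}}W_\ell(\nu)+\Big(\frac hm\Big)^{d/2-2}[\nu]_m^2.$$

*Proof.* Let $J=d^2$, and let $A$ denote the sum in the statement. For $0\le i<J$, choose an even integer
$$\ell_i\in\Big[m-\frac{(2i+1)h}{2J},\ m-\frac{2ih}{2J}\Big]$$
that minimizes $W_\ell$ among the even integers of this interval. Then $W_{\ell_i}\lesssim A/h$. The nodes $\ell_i$ are $h/(2J)$-separated, so their Lagrange polynomials satisfy $|L_i|\lesssim1$ and $|L_i''|\lesssim h^{-2}$ on $[m-h,m+h]$.

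For even $\ell\in[m-h,m+h]$, put $r_\ell=P_\ell-\sum_iL_i(\ell)P_{\ell_i}$. This is an even polynomial of degree at most $2m$. With $\alpha=d/2-1$, we claim that
$$|r_\ell(\cos\theta)|\lesssim\min\{(h\theta)^J,(m\theta)^{-\alpha}\},\qquad0<\theta\le\pi/2.$$
The second bound, and the first for $h\theta\ge1$, follow from the decay estimate in (P3). If $h\theta<1$, then $z=\cos\theta+iX\sin\theta$ satisfies $|z|\le1$ and $|\log z|\le2\theta$. The $J$-th derivative of $y\mapsto z^y$ is thus at most $(2\theta)^J$ in modulus for $y\ge0$. The first bound follows from the interpolation error formula and the representation in (P3).

A weighted geometric mean of the two bounds gives
$$\|r_\ell\|_\infty\lesssim(h/m)^{\alpha J/(\alpha+J)}\le(h/m)^{d/2-2}.$$
Let $\pi=\sum_iW_{\ell_i}L_i$. Applying the definition of $[\nu]_m$ in each variable of $r_\ell(\omega\cdot\omega')$, we obtain
$$|W_\ell-\pi(\ell)|\le\varepsilon:=C(h/m)^{d/2-2}[\nu]_m^2.$$
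Also $|\pi''|\lesssim Ah^{-3}$ on $[m-h,m+h]$. Since $W_{m-k}\ge0$,
$$W_{m+k}\le W_{m+k}+W_{m-k}\le2W_m+k^2\max|\pi''|+4\varepsilon.\qquad∎$$

### 3.4 Completing the proof of Theorem 4

*Proof of Proposition 5.* Note that $\|\nabla v\|\lesssim1$.

**Step 1: Directional pieces.** Put $L=8d^2$, $B=\lfloor p/(4L)\rfloor$ and
$$\zeta(\cos\theta)=A_p\Big(\frac{\sin B\theta}{B\sin\theta}\Big)^{2L},$$
with $A_p>0$ chosen so that $\int\zeta^2w=1$. Then $\zeta$ is an even polynomial of degree at most $p/2$. The quotient exceeds $1/2$ for $\theta\le1/B$, so $A_p\lesssim p^{(d-1)/2}$. For $e\in S$, write $\zeta_e(\omega)=\zeta(e\cdot\omega)$.

Let $Y_1,\dots,Y_Z$ be an orthonormal basis of the even polynomials of degree at most $4p$ on $S$. Then $Z\sim p^{d-1}$ and
$$\sum_iY_i(\omega)Y_i(\omega')=D(\omega\cdot\omega'),\qquad D=\sum_{k\le4p,\ k\text{ even}}N_kP_k,\qquad D(1)=Z.$$
The pieces are $v^{e,i}=v_{F_{e,i}}$, where $F_{e,i}=Z^{-1/2}\zeta_eY_i$.

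Let $\theta_0=p^{-1+1/d}$. A cap of radius $2\theta_0$ has measure $\lesssim p^{2-d}$. Put $K=Cnp^{2-d}$, and let $G$ be the set of $e\in S$ for which at most $K$ of the $\omega_j$ lie within angle $2\theta_0$ of $\pm e$. For $C$ large, Markov's inequality gives $\sigma(G)\ge1/2$.

**Step 2: The pieces contain low frequencies.** Let $m\in[p,2p]$ be even. In the expansion $DP_m=\sum_\ell d_\ell N_\ell P_\ell$, all $d_\ell$ are nonnegative by (P2). For even $\ell\le2p$ we have $d_\ell=\int DP_mP_\ell w=1$, because integration against $Dw$ evaluates even polynomials of degree at most $4p$ at $1$. Hence every measure $\mu$ satisfies
$$\sum_i\|\Pi_m(Y_i\mu)\|_S^2=N_m\sum_\ell d_\ell\|\Pi_\ell\mu\|_S^2\ge N_m\Big|\int\zeta_e\,d\mu\Big|^2.$$
Take $\mu=\zeta_e\nu_m$ and use (3). Since $\zeta_e^2$ is even and has degree at most $m$, we may replace $\nu_m$ on the right by the density $\phi_m$ of $v_m$. This gives
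$$\sum_i\|\Pi_mv^{e,i}\|_S^2\gtrsim\frac1p\Big|c_m+\int\zeta_e^2(\phi_m-c_m)\,d\sigma\Big|^2.$$
By Jensen's inequality and (2), the mean square over $e$ of the last integral is at most
$$\|\phi_m-c_m\|_S^2\le p^{-1}\|\nabla(v-u^*)_m\|^2.$$
Sum over the even $m\in[p,2p]$. For $c_0$ small enough, Lemma 2 yields
$$\int_G\sum_i\mathcal L(v^{e,i})\,d\sigma(e)\gtrsim p^3\Big(\frac14\sum_mc_m^2-c_0^2p^{-2s-1}\Big)\gtrsim p^{2-2s}. \tag{6}$$

**Step 3: The pieces contain high frequencies.** Let $\chi_e$ be an even cutoff with $\|\chi_e\|_{\rm Lip}\lesssim p$, equal to $1$ within angle $\theta_0$ of $\pm e$ and to $0$ beyond angle $2\theta_0$. Put $\tilde v^{e,i}=v_{\chi_eF_{e,i}}$. For $e\in G$, this network has at most $2K$ neurons.

Where $\chi_e\ne1$, the quotient defining $\zeta_e$ is $O(p^{-1/d})$. Bernstein's inequality and $|Y_i|\le Z^{1/2}$ give $\|(1-\chi_e)F_{e,i}\|_{\rm Lip}\lesssim p^{d-(2L-1)/d}$. By Lemma 7 and $n\le p^{5d/4}$, for large $p$,
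$$\|v^{e,i}-\tilde v^{e,i}\|_S\le p^{-10d}. \tag{7}$$
Thus (6) also holds for $\tilde v^{e,i}$. In particular $K\ge1$, since otherwise these networks would vanish for $e\in G$.

For a constant $C_1\ge1$ to be fixed below, set
$$\Lambda=p^{32},\qquad q=5p\Lambda,\qquad Q=C_1Kp\Lambda^3\lesssim C_1p^{d/4+99}.$$
The implicit constants below do not depend on $C_1$ until it is fixed, although the required size of $p$ does.

Apply Lemma 8 to $\tilde v^{e,i}$ for $e\in G$, and return to $v^{e,i}$ by (7). The resulting error is of order $ZQ^4p^{-20d}$, which is at most $p^{-2d}$ for large $p$. Enlarging $G$ to $S$, we get
$$p^{2-2s}\lesssim\frac{I+p^{-2d}}{C_1\Lambda^3},\qquad I:=\int_S\sum_i\mathcal H(v^{e,i})\,d\sigma(e). \tag{8}$$

**Step 4: The high frequencies do not cancel.** We have
$$\int_S\sum_iF_{e,i}(\omega)F_{e,i}(\omega')\,d\sigma(e)=\frac{D(\omega\cdot\omega')}{Z}\int_S\zeta_e(\omega)\zeta_e(\omega')\,d\sigma(e)=:\kappa(\omega\cdot\omega').$$
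By (P1), the two factors are convex combinations of even Gegenbauer polynomials, of degrees at most $4p$ and $p/2$. For even $m>q$, (P2) shows that $\kappa P_m$ is a convex combination of the $P_{m+k}$ with $k$ even and $|k|\le5p$. By (3),
$$\int_S\sum_i\|\Pi_mv^{e,i}\|_S^2\,d\sigma(e)\le N_m\max_{|k|\le5p,\ k\text{ even}}W_{m+k}(\nu_m).$$

Apply Lemma 9 with $h=\min(m,Q)/\Lambda\in[5p,m/2]$. Lemma 7 and Bernstein's inequality give $N_m[\nu_m]_m^2\lesssim n^6m^2$. Also $N_\ell\sim N_m$ for $m/2\le\ell\le m$. Together with (2), this bounds the last display by a constant times
$$\|\Pi_mv\|_S^2+\frac{p^2}{h^3m}\|\nabla v_m\|^2+\Big(\frac hm\Big)^{d/2-2}n^6m^2.$$
Multiplying by $\min(m,Q)^4$ and summing over even $m>q$ gives
$$I\lesssim Q^4\eta^2+p^2\Lambda^3\|\nabla v_{>q}\|^2+\Lambda^{2-d/2}n^6Q^7.$$
By Lemma 2 and the hypothesis, $\|\nabla v_{>q}\|\lesssim p^{-s}$. The second term is therefore $\lesssim\Lambda^3p^{2-2s}=p^{98-2s}$. The third is $\lesssim C_1^7p^{757-27d/4}$, which is $o(p^{98-2s})$ because $s<d$ and $d>150$.

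Substituting into (8), we obtain
$$p^{2-2s}\lesssim\frac{Q^4\eta^2}{C_1\Lambda^3}+\frac{p^{2-2s}}{C_1}.$$
Fix $C_1$ large enough to absorb the last term. Then
$$\eta\gtrsim\Lambda^{3/2}p^{1-s}Q^{-2}\sim K^{-2}\Lambda^{-9/2}p^{-s-1}\sim p^{2d-s-149}n^{-2}.\qquad∎$$

## 4. Penalization strength and attainable rates

We now show that the exponent $\rho$ is attained. Let $\psi$ be the normal derivative of $u^*$. We assume that $f\in L^2(\Omega)$ and
$$\|\nabla u^*_{>q}\|\lesssim q^{-s}\quad(q\ge1),\qquad\sum_m(1+m)^{2s-1}\|\Pi_m\psi\|_S^2<\infty. \tag{9}$$

This holds for the solutions of Lemma 2, for which $\psi$ is constant. It also holds with $s=r+1$ when $f\in H^r(\Omega)$ for an integer $1\le r\le d-2$. Indeed, then $u^*\in H^{s+1}(\Omega)$ and $\psi\in H^{s-1/2}(S)$. After extension to a cube, $u^*$ has polynomial approximations of degree at most $q$ with $H^1$ error $O(q^{-s})$ (Canuto and Quarteroni, 1982). The projection property in Lemma 1 gives the first condition.

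**Theorem 10 (Rate for shallow networks).** *Let $d\ge3$ and $2\le s<d$, and assume (9). For $\lambda=n^\rho$, every $\delta$-minimizer $v\in\Sigma_n$ satisfies*
$$\|v-u^*\|_{H^1}\lesssim\sqrt\delta+n^{-\rho}.$$

*Proof.* Let $H_m$ be the harmonic extension of $\Pi_m\psi$. The Robin condition gives
$$u_\lambda=u^*-\sum_m\frac{H_m}{\lambda+m},\qquad\|H_m\|_\lambda^2=(\lambda+m)\|\Pi_m\psi\|_S^2. \tag{10}$$
This is the Steklov expansion of Müller and Zeinhofer (2022) on the ball. In particular, $\|u_\lambda-u^*\|_{H^1}\lesssim\lambda^{-1}$.

The function $H_m$ lies in the $m$-th component of Lemma 1, and $u^*_{>q}$ has zero trace. Hence, uniformly in $\lambda$,
$$\|(u_\lambda)_{>q}\|_\lambda\le\|\nabla u^*_{>q}\|+\Big(\sum_{m>q}m^{-1}\|\Pi_m\psi\|_S^2\Big)^{1/2}\lesssim q^{-s}.$$
For $p\ge2$ and $n\ge Cp^d$, Proposition 3 and (1) now give
$$\|v-u_\lambda\|_\lambda\lesssim\sqrt\delta+p^{-s}\big(1+\lambda^{1/2}p^{2d-1}n^{-2}\big). \tag{11}$$
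For large $n$, take $p$ to be a small constant multiple of $n^{\rho/s}$. With $\lambda=n^\rho$, the bracket is bounded and $p^{-s}\sim n^{-\rho}$. The finitely many remaining $n$ are covered by taking $g=0$ in (1). ∎

Let $\rho^*(f)$ be the supremum of all $\varrho$ for which there are $\lambda_n>0$ and $n^{-2}$-minimizers $v_n\in\Sigma_n$ of $E_{\lambda_n}$ with $\|v_n-u^*\|_{H^1}=O(n^{-\varrho})$. Both the penalty and the minimizer may be chosen with knowledge of $u^*$.

**Corollary 11 (Optimal exponents in high dimension).** *Let $d>150$.*

1. *For every integer $1\le r\le d-2$,*
$$\frac{4(r+1)}{4d+r-1}\le\inf_{f\in H^r(\Omega)}\rho^*(f)\le\frac{d}{d-150}\cdot\frac{4(r+1)}{4d+r-1}.$$
2. *For $f=|x|$ we have $\inf_{g\in\Sigma_n}\|g-u^*\|_{H^1}\lesssim n^{-1/2-2/d}$, whereas*
$$\frac49\cdot\frac{d+4}{d}\le\rho^*(f)\le\frac49\cdot\frac{d+4}{d-150}.$$

*Proof.* The lower bounds on $\rho^*$ follow from Theorem 10, since $\rho<1$. For the upper bound in (1), apply Theorem 4 with admissible $s>r+1$ and let $s\downarrow r+1$.

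In (2), the solution is $u^*=(1-|x|^3)/(3(d+1))$, so $s=d/2+2$ and $\rho=4(d+4)/(9d)$. Rescaling $u^*$ changes the tolerance $n^{-2}$ by a constant factor, so Theorem 4 applies for large $n$. The approximation rate follows from Proposition 3 with $p\sim n^{1/d}$. ∎

**Remark 12 (Dimension independent rates).** If $r/d\to\theta\in(0,1)$, the approximation exponent $(r+1)/d$ tends to $\theta$, and the optimal exponent of the method tends to $4\theta/(4+\theta)$. The function $1-|x|^3$ is a Barron function, since on $\Omega$
$$|x|^3=C_d\int_S\int_0^1b\,(\omega\cdot x-b)_+\,db\,d\sigma(\omega).$$
Thus no estimate for this method that covers all Barron solutions on balls of all dimensions can have an exponent above $4/9$, even with constants depending arbitrarily on $d$ and $u^*$. We do not know whether $4/9$ is attained for every Barron solution.

The loss can be avoided by combining several runs with weaker penalties, following King (1974).

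**Proposition 13 (Extrapolation).** *Under the assumptions of Theorem 10, let $k=\lceil s\rceil$ and $\lambda=n^{1/d}$. For $1\le j\le k$, let $v^{(j)}\in\Sigma_n$ be a $\delta$-minimizer of $E_{j\lambda}$, and put $\alpha_j=\prod_{1\le i\le k,\,i\ne j}j/(j-i)$. Then*
$$\Big\|\sum_{j=1}^k\alpha_jv^{(j)}-u^*\Big\|_{H^1}\lesssim\sqrt\delta+n^{-s/d}.$$

*Proof.* By (11) with $p\sim n^{1/d}$, we have $\|v^{(j)}-u_{j\lambda}\|_{H^1}\lesssim\sqrt\delta+n^{-s/d}$. Partial fractions give
$$\sum_j\frac{\alpha_j}{j\lambda+m}=\frac{m^{k-1}}{\prod_j(j\lambda+m)},\qquad\sum_j\alpha_j=1.$$
The fraction vanishes for $m=0$ and is at most $m^{-1}(m/\lambda)^s$ for $m\ge1$. By (9) and (10),
$$\Big\|\sum_j\alpha_ju_{j\lambda}-u^*\Big\|_{H^1}^2\lesssim\lambda^{-2s}\sum_{m\ge1}m^{2s-1}\|\Pi_m\psi\|_S^2\lesssim n^{-2s/d}.\qquad∎$$

## References

* G. E. Andrews, R. Askey and R. Roy. *Special Functions*. Cambridge University Press, 1999.
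* I. Babuška. The finite element method with penalty. *Math. Comp.* 27, 1973.
* J. W. Barrett and C. M. Elliott. Finite element approximation of the Dirichlet problem using the boundary penalty method. *Numer. Math.* 49, 1986.
* A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
* A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178, 2013.
* C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.* 38, 1982.
* F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
* D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.
* C. Duan, Y. Jiao, Y. Lai, X. Lu, Q. Quan and J. Z. Yang. Analysis of Deep Ritz methods for Laplace equations with Dirichlet boundary conditions. arXiv:2111.02009, 2021.
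* W. E and B. Yu. The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. *Commun. Math. Stat.* 6, 2018.
* O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.
* J. T. King. New error bounds for the penalty method and extrapolation. *Numer. Math.* 23, 1974.
* T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
* J. Müller and M. Zeinhofer. Error estimates for the Deep Ritz Method with boundary penalty. *Mathematical and Scientific Machine Learning*, 2022. arXiv:2103.01007.
* P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
* J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
* G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
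* S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.
* Y. Xu. Sobolev orthogonal polynomials defined via gradient on the unit ball. *J. Approx. Theory* 152, 2008.

## Appendix A. Approximation with accurate boundary values

*Proof of Proposition 3.* Write $\|g\|_w^2=\int g^2w$.

**Step 1: One variable.** Let $g$ be a polynomial of degree at most $q$, and let $B\ge q\ge2$ with $B$ an integer. We construct a random linear spline $\tilde g$ with at most $4B$ knots such that $\mathbb E\tilde g=g$ and
$$\|\tilde g-g\|_w^2\lesssim(q/B)^4\|g\|_w^2,\qquad\int|\tilde g'-g'|^2(1-t^2)w\lesssim q^2(q/B)^2\|g\|_w^2. \tag{12}$$

Divide $[-1,1]$ at the points $\cos(\pi k/B)$. Every probability measure on a compact interval is a mixture of probability measures with the same mean and at most two atoms (Kallenberg, 2002, Chapter 14). On each interval $I$, apply this to the positive and negative parts of $g''dt$. We obtain a random measure with at most four atoms whose expectation is $g''dt|_I$. It has the same mass and first moment, and its total variation is at most $M_I=\int_I|g''|$.

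Let $\tilde g''$ be the sum of these measures, with the initial values of $g$ and $g'$ at $-1$. Since mass and first moment agree on every interval, errors do not accumulate. On $I$ we have
$$|\tilde g'-g'|\le2M_I,\qquad|\tilde g-g|\le2|I|M_I.$$

Except on the two end intervals, $1-t^2$ is comparable to a constant on $I$ and $|I|\sim B^{-1}\sqrt{1-t^2}$. By Cauchy–Schwarz, these intervals contribute to the two integrals in (12) at most $CB^{-4}$ and $CB^{-2}$ times
$$\int|g''|^2(1-t^2)^2w\lesssim q^4\|g\|_w^2.$$
The last estimate is the weighted Bernstein inequality, which follows from the orthogonality of the $P_m''$.

On the end intervals, $|I|\sim B^{-2}$ and $\int_Iw\sim B^{1-d}$. Also $\|g''\|_\infty\le q^4\|g\|_\infty\lesssim q^{4+(d-1)/2}\|g\|_w$. Their contributions are thus $\lesssim(q/B)^{d+7}\|g\|_w^2$ and $\lesssim q^2(q/B)^{d+5}\|g\|_w^2$. This proves (12).

**Step 2: One dyadic block.** Let $U=\sum_{q/2<m\le q}u_m$ with $q\ge2$. By Bondarenko, Radchenko and Viazovska (2013), there are $M\sim q^{d-1}$ points $\omega_i\in S$ whose average integrates all polynomials of degree at most $2q$ exactly. Hence
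$$U(x)=\sum_{i=1}^Mg_i(\omega_i\cdot x),\qquad g_i=\frac1M\sum_{q/2<m\le q}N_m\phi_m(\omega_i)P_m.$$
By (P1), exactness and (2),
$$\sum_i\|g_i\|_w^2=\frac1M\sum_{q/2<m\le q}N_m\|\phi_m\|_S^2\lesssim q^{-2}\|\nabla U\|^2.$$

Replace the $g_i$ independently as in Step 1. The errors have mean zero, so their expected squared norms add. The density of $\omega\cdot x$ on $\Omega$ is proportional to $(1-t^2)w$. By (12) and Markov's inequality, some realization $\tilde U$ has $O(Bq^{d-1})$ neurons and satisfies both
$$\|\nabla(\tilde U-U)\|\lesssim(q/B)\|\nabla U\|,\qquad\|\tilde U-U\|_S\lesssim q^{-1}(q/B)^2\|\nabla U\|.$$

**Step 3: Summation.** Fix $\vartheta\in(s,d)$ and let $K\ge1$. Apply Step 2 to each $q_j=2^{-j}p\ge2$, $j\ge0$, with $B_j=\lceil K2^{\vartheta j}q_j\rceil$. The corresponding block has gradient norm $\lesssim q_j^{-s}$. The remaining part $u_0+u_1$ is affine and is represented exactly.

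The resulting network $g$ has at most $CKp^d$ neurons, since $\vartheta<d$. Since $\vartheta>s\ge2$,
$$\|\nabla(g-u_{\le p})\|\lesssim K^{-1}p^{-s}\sum_j2^{(s-\vartheta)j}\lesssim p^{-s},$$
$$\|g-u_{\le p}\|_S\lesssim K^{-2}p^{-s-1}\sum_j2^{(s+1-2\vartheta)j}\lesssim K^{-2}p^{-s-1}.$$
Taking $K=n/(Cp^d)$ completes the proof. ∎
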